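\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem*{assumptions*}{\bfseries Assumptions}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\bxh}{\widehat{\mathbf{x}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cXh}{\widehat{\mathcal{X}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
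\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Indirect Source Coding when the $f$-Separable\\ Distortion Criterion is Unknown to the Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study indirect coding of finite-alphabet i.i.d.\ sources under an $f$-separable excess distortion constraint, when the increasing function $f$ is revealed only to the decoder. We seek the least rate at which one encoder matches, for every $f$, the best rate-$R$ code designed for that $f$, up to a fraction $\epsilon$ of the range of $f(d)$. We analyze the worst case of this rate over sources and single-letter distortions $d$ with $k+1$ values. Without noise or tolerance it equals $kR+\log k$ whenever $R\ge\log k$. If every observation identifies the source with error probability at most $\delta$, it is of exact order $R(1+\delta/\epsilon)^{(k-1)/2}$ for fixed $k$, $R\ge1$ bit and $0<\epsilon\le1/8$. Our main result places no bound on $k$: for $R\ge1$, the worst-case rate is finite if and only if $\epsilon>\delta(1-\delta)$ when $\delta\le1/2$, and if and only if $\epsilon>1/4$ when $\delta\ge1/2$. We also give a three-valued distortion for which one bit is optimal for each $f$, yet arbitrarily weak symmetric noise forces an uninformed encoder with $\epsilon=0$ to send its entire observation.
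\end{abstract}

\section{Introduction}\label{sec:intro}

In rate distortion theory \cite{shannon}, a block of reconstructions is scored by the arithmetic mean of a single-letter distortion $d$. Shkel and Verd\'u \cite{shkel} replaced this mean by the \emph{$f$-separable} distortion
\begin{align}
d_f^n(x^n,\xh^n)=f^{-1}\Bigl(\frac1n\sum_{i=1}^n f\bigl(d(x_i,\xh_i)\bigr)\Bigr),\label{eq:fsep}
\end{align}
where $f$ is continuous and increasing. Stavrou, Shkel and Kountouris \cite{ssk} carried this criterion over to \emph{indirect} coding \cite{dobrushin,witsenhausen}, in which the encoder sees only a noisy version $\bz$ of the source $\bx$. They showed that, for each fixed $f$, the problem reduces to a classical one with an amended distortion.

The two ingredients of \eqref{eq:fsep} play different roles. The measure $d$ says which errors are worse than others. The function $f$ says how a particular user trades rare large errors against frequent small ones. A sensor or an archive may well know the former and not the latter. This leads to our question: \emph{what rate does an encoder need if it knows $d$ but not $f$?} The question does not arise in the examples of \cite{ssk}, because all functions $f$ are equivalent when $d$ has two values. With three or more values, we find that the direct and indirect problems behave very differently, although one reduces to the other for every single $f$.

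We ask one encoder to match the best rate-$R$ code for every $f$, under an excess distortion constraint and up to a normalized tolerance $\epsilon$. Consider the worst case of the required rate over finite-alphabet i.i.d.\ sources with noise level at most $\delta$ and distortions with at most $k+1$ values. We prove the following: (i) for $\delta=\epsilon=0$ and $R\ge\log k$, it equals $kR+\log k$ (Theorem~\ref{thm:direct}); (ii) for fixed $k$, $R\ge1$ and $0<\epsilon\le1/8$, it is of order $R(1+\delta/\epsilon)^{(k-1)/2}$, so that only the ratio of noise to tolerance matters (Theorem~\ref{thm:order}); (iii) for $R\ge1$ and $\delta\le1/2$, it stays bounded as $k\to\infty$ if and only if $\epsilon>\delta(1-\delta)$, and for larger $\delta$ the threshold is $1/4$ (Theorem~\ref{thm:threshold}). Finally, (iv) we show that at $\epsilon=0$ arbitrarily weak symmetric noise can rule out compression altogether, whereas under erasures the rate $kR+\log(k+1)$ always suffices (Theorems~\ref{thm:sym} and~\ref{thm:erasure}).

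\section{Problem Formulation}\label{sec:form}

Let $(\bx^n,\bz^n)$ be i.i.d.\ with distribution $p(x,z)$ on $\cX\times\cZ$, where $p(z)>0$ for all $z$. Let $d:\cX\times\cXh\to[0,\infty)$ be non-constant. The three alphabets are finite throughout. Logarithms are binary, $h_b$ is the binary entropy function, and $[N]=\{1,\ldots,N\}$.

A positive affine change of $f$ does not affect \eqref{eq:fsep}. We therefore let $\cF$ be the set of continuous, strictly increasing functions on $[0,\infty)$ with $f(\min d)=0$ and $f(\max d)=1$. Let $\cQ_R$ be the compact set of test channels $q(\xh|z)$ with $I(\bz;\bxh)\le R$. Reconstructions and auxiliary variables are always conditionally independent of $\bx$ given $\bz$. Our benchmark is
\begin{align}
D_f(R)=f^{-1}\Bigl(\min_{q\in\cQ_R}\E\bigl[f(d(\bx,\bxh))\bigr]\Bigr).\label{eq:bench}
\end{align}

\begin{definition}(Universal rate)\label{def:U}
Let $R,\epsilon\ge0$. A rate $R'$ is $(R,\epsilon)$-universal if there are encoders $\varphi_n:\cZ^n\to[M_n]$, with $\limsup_n\frac1n\log M_n\le R'$, that have the following property. For every $f\in\cF$ there are decoders $g_{n,f}:[M_n]\to\cXh^n$ such that $\bxh^n=g_{n,f}(\varphi_n(\bz^n))$ satisfies
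\begin{align}
\PP\bigl[f(d_f^n(\bx^n,\bxh^n))>f(D_f(R))+\epsilon+\gamma\bigr]\to0\label{eq:excess}
\end{align}
for all $\gamma>0$. The infimum of these rates is $\cU(R,\epsilon)$.
\end{definition}

\begin{remark}(On Definition~\ref{def:U})
At $\epsilon=0$, every user does as well as with a dedicated code of rate $R$. In general, $\epsilon$ is a fraction of the range of $f(d)$. Since $d_f^n$ is bounded, \eqref{eq:excess} implies the corresponding guarantee on $\E[d_f^n]$, so our upper bounds also hold under average distortion. The lower bounds are claimed for the excess distortion criterion only.
\end{remark}

\section{Prior Work}\label{sec:prior}

\subsection{Known $f$}
By \cite[Theorem 1]{ssk}, the $f$-separable indirect rate distortion function of a finite-alphabet i.i.d.\ source, under average or excess distortion, is the minimum of $I(\bz;\bxh)$ subject to $\E[\tilde d(\bz,\bxh)]\le f(D)$, where
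\begin{align}
\tilde d(z,\xh)=\sum_x p(x|z)f(d(x,\xh)).\label{eq:amended}
\end{align}
Thus \eqref{eq:bench} is the best distortion at rate $R$ when the encoder knows $f$. The noiseless case is due to \cite{shkel}.

\subsection{Unknown Distortion Measures}
Measuring the rate penalty of a fixed encoder with adaptable decoders is an idea we take from Zhang et al.\ \cite{zhang}, who applied it to distortion and perception constraints. Codes evaluated under a mismatched measure are studied in \cite{niesen}, and distortion side information in \cite{martinian}. In \cite{mahmood,harbuzova} the knowledge is reversed: the encoder knows the measure and the decoder does not. For a Gaussian source with weighted quadratic distortion, that costs at most $0.11$ bit \cite{harbuzova}.

Closer to our setting, \cite{furutanpey} works with the single-letter rate for a finite family of indirect tasks, of which Lemma~\ref{lem:single} is a routine extension. Libraries of encoders for finitely many log-loss tasks are studied in \cite{tang}. For predicting a Boolean function chosen after encoding, the description length is governed by a VC dimension \cite{kremer,hu}. These works do not treat the family of increasing transforms of one distortion measure.

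\subsection{Approximation by Few Solutions}
A generic way to serve many objectives is to keep a small set of solutions that contains a near-optimal one for each objective, see e.g.\ \cite{gupta}. Combined with the polytope approximation of Dudley \cite{dudley} and Bronshteyn and Ivanov \cite{bronshteyn}, this gives a universal rate $O_k(R\epsilon^{-(k-1)/2})$. That bound ignores the noise level, and it diverges both as $\epsilon\to0$ (for $k\ge2$) and as $k\to\infty$. We improve on it by choosing among reconstructions letter by letter and by using the order of the distortion values.

We borrow three further techniques: leave-one-out averaging \cite{haussler} (used for encoder reuse in \cite{tang}), the minimax principle \cite{yao}, and lower bounds by independent bits \cite{kremer}.

\section{Characterization of the Worst-Case Universal Rate}\label{sec:main}

We classify problems by an integer $k\ge1$ and a noise level $\delta\in[0,1]$.

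\begin{assumptions*}\leavevmode
\begin{enumerate}
\item[\textbf{(A1)}] The values of $d$ lie in $\{d_0<\cdots<d_k\}$, where $d_0=\min d$ and $d_k=\max d$.
\item[\textbf{(A2)}] For every $z$ there is $x^*(z)$ with $p(x^*(z)|z)\ge1-\delta$.
\end{enumerate}
\end{assumptions*}

Let $\cP_k(R,\delta,\epsilon)$ be the supremum of $\cU(R,\epsilon)$ over all finite alphabets, distributions and distortions satisfying (A1) and (A2). Let $\cP_\infty=\sup_k\cP_k$. Both are nondecreasing in $\delta$ and nonincreasing in $\epsilon$.

Define the \emph{level} $\ell(x,\xh)\in\{0,\ldots,k\}$ by $d=d_\ell$, and put
\begin{align}
v_j(z,\xh)=\PP[\ell(\bx,\xh)<j\mid\bz=z],\qquad j\in[k].
\end{align}
To $f\in\cF$ we attach the weights $w_j=f(d_j)-f(d_{j-1})$. As $f$ varies, $w$ ranges over the relative interior of the probability simplex $\Delta\subset\mathbb R^k$, whose vertices we denote by $e_1,\ldots,e_k$. Summation by parts turns \eqref{eq:amended} into $\tilde d=1-\ip wv$. Hence $f(D_f(R))=1-V^*(w)$, where
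\begin{align}
V^*(w)=\max_{q\in\cQ_R}\E\ip w{v(\bz,\bxh)}.
\end{align}
For an auxiliary variable $\bu$, not necessarily finite, let
\begin{align}
V_{\bu}(w)=\max_g\E\ip w{v(\bz,g(\bu))},
\end{align}
where $g$ takes values in $\cXh$. We call $\bu$ \emph{admissible} if $V_{\bu}(w)\ge V^*(w)-\epsilon$ for all $w\in\Delta$. Both sides are continuous in $w$.

If $\pi$ is the law of the posterior $\rho=p(\cdot|\bu)$ on $\cZ$, then
\begin{align*}
I(\bz;\bu)&=H(\bz)-\int H(\rho)\,\pi(\mathrm d\rho),\\
V_{\bu}(w)&=\int\max_{\xh}\sum_z\rho(z)\ip w{v(z,\xh)}\,\pi(\mathrm d\rho).
\end{align*}
We also write these as $I_\pi$ and $V_\pi(w)$. The possible laws $\pi$ are those with mean $p(z)$. They form a convex, weakly compact set, on which $I_\pi$ and $V_\pi(w)$ are affine and continuous.

\begin{lemma}(Single-letter form)\label{lem:single}
$\cU(R,\epsilon)$ is the minimum of $I(\bz;\bu)$ over admissible $\bu$.
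\end{lemma}
\begin{IEEEproof}
The minimum exists by compactness, since $\bu=\bz$ is admissible. Write $S_n=f(d_f^n(\bx^n,\bxh^n))\in[0,1]$.

Let $R'$ be universal. Take $\mathbf t$ uniform on $[n]$ and independent of the source, and view $\bu_n=(\varphi_n(\bz^n),\mathbf t)$ as an auxiliary variable for $\bz_{\mathbf t}$. Then $I(\bz_{\mathbf t};\bu_n)\le\frac1n\log M_n$ and $\E S_n\ge1-V_{\bu_n}(w)$. By \eqref{eq:excess}, $\limsup_n\E S_n\le1-V^*(w)+\epsilon$. So any weak limit point $\pi$ of the posterior laws has $I_\pi\le R'$ and $V_\pi(w)\ge V^*(w)-\epsilon$ for all interior $w$, and hence for all $w\in\Delta$.

Conversely, let $\pi$ be admissible. Partition the distributions on $\cZ$ into finitely many cells of $\ell_1$-diameter at most $1/m$, and let $\bu^{(m)}$ be the cell containing $\rho$. Then $I(\bz;\bu^{(m)})\le I_\pi$ and $V_{\bu^{(m)}}\ge V_\pi-1/m$. For large $n$, the covering lemma \cite{elgamal} gives an encoder of rate at most $I_\pi+1/m$ whose codeword, with probability at least $1-1/m$, has a joint type with $\bz^n$ within $\ell_1$-distance $1/m$ of the law of $(\bz,\bu^{(m)})$. This encoder does not depend on $f$. The decoder applies the optimal $g$ to each letter of the codeword. On the above event,
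\[
\frac1n\sum_i\tilde d(\bz_i,\bxh_i)\le1-V_\pi(w)+\frac2m .
\]
Given $\bz^n$, the left side is the mean of $S_n$, and the variance of $S_n$ is at most $1/n$. Letting $m\to\infty$ slowly with $n$ gives \eqref{eq:excess}.
\end{IEEEproof}

We will use two standard facts. If $\bu_1,\ldots,\bu_N$ are conditionally independent given $\bz$, and $\mathbf s$ takes at most $L$ values, then
\begin{align}
I(\bz;\bu_1,\ldots,\bu_N,\mathbf s)\le\sum_iI(\bz;\bu_i)+\log L.\label{eq:sub}
\end{align}
If the letter $\bz$ consists of independent bits $\bz(t)$, then
\begin{align}
I(\bz;\bu)\ge\sum_tI(\bz(t);\bu).\label{eq:super}
\end{align}

\subsection{Noiseless Observations}

We begin with a construction that is valid for every $\delta$. Put $a_j(z,\xh)=\ind{\ell(x^*(z),\xh)<j}$, so that $|v_j-a_j|\le\delta$. For fixed $z$, the vectors $a(z,\xh)$ are totally ordered coordinatewise. The \emph{best} member of a list of reconstructions is the first one that minimizes $\ell(x^*(\bz),\cdot)$. Its $a$-vector is the coordinatewise maximum over the list.

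Draw $k$ reconstructions, conditionally independent given $\bz$, the $j$th from a channel that maximizes $\E a_j$ over $\cQ_R$. Let $\by$ be the best of them, and let $A=\E a(\bz,\by)$. By construction and by \eqref{eq:sub},
\begin{align}
V^*(w)\le\ip wA+\delta,\qquad I(\bz;\by)\le kR+\log k.\label{eq:best}
\end{align}

\begin{theorem}(Exact noiseless rate)\label{thm:direct}
For all $k\ge1$ and $R\ge0$,
\[
kR\le\cP_k(R,0,0)\le kR+\log k.
\]
The upper bound is an equality if $R\ge\log k$.
\end{theorem}
\begin{IEEEproof}
If $\delta=0$ then $v=a$, so $\by$ is admissible by \eqref{eq:best}.

For the lower bounds, assume $R>0$. Take $\theta>0$ small, and let $M$ be the largest integer with
\begin{align}
h_b(\theta/k)+(\theta/k)\log M\le R.\label{eq:M}
\end{align}
Then $\theta\log M\to kR$ as $\theta\to0$. Let $\bz=\bx$. With probability $1-\theta$, $\bx$ is a uniform \emph{common} symbol $c\in[k]$. Otherwise it is a uniform \emph{rare} symbol $(j,m)\in[k]\times[M]$, said to be of class $j$. Let $\cXh=[k]\times[M]$ and
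\begin{align*}
d(c,(i,m'))&=\begin{cases}i-1,&c\le i,\\k,&c>i,\end{cases}\\
d((j,m),\xh)&=j-\ind{\xh=(j,m)}.
\end{align*}
Let $\bu$ be admissible with $\epsilon=0$. Let $\mathbf s$ be the class of $\bx$, with $\mathbf s=0$ on common symbols. Its entropy is $\kappa=h_b(\theta)+\theta\log k$.

First take $w=e_j$. Consider the map that outputs $x$ on class $j$ and $(j,1)$ elsewhere. It lies in $\cQ_R$ by \eqref{eq:M}, and it maximizes $v_j(x,\cdot)$ at every $x$. Indeed, $v_j(c,(i,m'))=\ind{c\le i\le j}$, and $v_j$ does not depend on $\xh$ on the other rare classes. The optimal decoder for $e_j$ must therefore also maximize $v_j(\bx,\cdot)$ almost surely, so it outputs $\bx$ on class $j$. Hence $(\bu,\mathbf s)$ determines every rare symbol, and $H(\bx|\bu,\mathbf s)\le\log k$. Also,
\begin{align}
I(\bx;\bu)\ge\log k+\theta\log M-\kappa-H(\bx|\bu,\mathbf s).\label{eq:dirlow}
\end{align}
Letting $\theta\to0$ gives the lower bound $kR$.

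Now let $R\ge\log k$ and take $w$ uniform, so that $\ip wv=1-d/k$. The map that sends $c$ to $(c,1)$ and all rare symbols to $(1,1)$ lies in $\cQ_R$. Its expected distortion exceeds $\E\min_{\xh}d(\bx,\xh)$ by at most $\theta$. The same is then true of some decoder $g(\bu)$. On a common symbol $c$, an output $(i,m')$ with $i\ne c$ exceeds the minimum by at least one. So $(\bu,\mathbf s)$ determines $\bx$ with error probability at most $\theta$, and errors occur only on common symbols. Fano's inequality gives $H(\bx|\bu,\mathbf s)\le\kappa$, and the right side of \eqref{eq:dirlow} tends to $kR+\log k$.
\end{IEEEproof}

\subsection{Noisy Observations with a Fixed Number of Levels}

With noise, the vectors $v(z,\xh)$ are no longer totally ordered. Users may then disagree about which reconstruction is better even when $z$ is known. The next theorem measures the cost.

\begin{theorem}(Noise-to-tolerance law)\label{thm:order}
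For each $k\ge1$ there are $c_k,C_k>0$ such that, for all $R\ge1$, $\delta\in[0,1]$ and $0<\epsilon\le1/8$,
\[
c_k\le\frac{\cP_k(R,\delta,\epsilon)}{R\,(1+\delta/\epsilon)^{(k-1)/2}}\le C_k.
\]
In particular, $\cP_k(R,\delta,0)=\infty$ if $k\ge2$, $R\ge1$ and $\delta>0$.
\end{theorem}

We need the following classical fact \cite{dudley,bronshteyn}, and recall its proof.

\begin{lemma}(Polytope approximation)\label{lem:dudley}
For $\eta>0$, every nonempty compact $K\subset[0,1]^k$ has a subset $K'$ of size $O_k((1+1/\eta)^{(k-1)/2})$ such that, for all $\theta\in\mathbb R^k$,
\[
\max_{p\in K'}\ip\theta p\ge\max_{p\in K}\ip\theta p-\eta\|\theta\|_2 .
\]
\end{lemma}
\begin{IEEEproof}
For each unit vector $\theta$, choose a maximizer $p_\theta\in K$. The points $p_\theta+\theta$ are at distance exactly one from the convex hull of $K$. Take a maximal $s$-separated subset of them, where $s=\min\{1,\sqrt\eta\}$, and let $K'$ consist of the corresponding maximizers. The open balls of radius $s/2$ around the chosen points are disjoint. They lie in a shell of width $s$ around the hull, which has volume $O_k(s)$ by Steiner's formula. So $|K'|=O_k(s^{1-k})$. For any unit $\theta$, some chosen $p_{\theta'}+\theta'$ is within $s$ of $p_\theta+\theta$, and then $\ip\theta{p_\theta-p_{\theta'}}\le\ip{\theta-\theta'}{p_\theta-p_{\theta'}}\le s^2/4$.
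\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}]
\emph{Upper bound.} By Theorem~\ref{thm:direct} we may assume $\delta>0$. The plan is to show that each user either is satisfied by one improved version of $\by$, or needs to choose only among reconstructions whose values differ by $O_k(\delta)$.

For $q\in\cQ_R$, draw $\bxh_q$ from $q$, conditionally independently of $\by$ given $\bz$, and define
\[
b_j=\max_{q\in\cQ_R}\E\bigl[(a_j(\bz,\bxh_q)-a_j(\bz,\by))^+\bigr].
\]
Let $\by'$ be the best of $\by$ and $k$ conditionally independent reconstructions attaining $b_1,\ldots,b_k$. Then $\E a(\bz,\by')\ge A+b$. If $\ip wb\ge2\delta$, then \eqref{eq:best} gives
\begin{align}
\E\ip w{v(\bz,\by')}\ge\ip w{A+b}-\delta\ge V^*(w).\label{eq:easy}
\end{align}

For $T\subset[k]$ and $q\in\cQ_R$, let $\by_{q,T}=\by$ if $a_j(\bz,\by)>a_j(\bz,\bxh_q)$ for some $j\in T$, and let $\by_{q,T}=\bxh_q$ otherwise. Since the $a$-vectors are totally ordered,
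\[
a_j(\bz,\by_{q,T})=\max\{a_j(\bz,\by),a_j(\bz,\bxh_q)\},\qquad j\in T.
\]
So $\E v_j(\bz,\by_{q,T})\in[A_j-\delta,A_j+b_j+\delta]$ for $j\in T$. The compact set $K_T=\{\E v(\bz,\by_{q,T}):q\in\cQ_R\}$ therefore lies in a box with sides $L_j=b_j+2\delta$ for $j\in T$ and $L_j=1$ for $j\notin T$. Rescale this box to the unit cube, and apply Lemma~\ref{lem:dudley} with $\eta=\epsilon/(4\delta\sqrt k)$. Over all $2^k$ sets $T$, this selects $O_k((1+\delta/\epsilon)^{(k-1)/2})$ of the variables $\by_{q,T}$.

Suppose now that $\ip wb<2\delta$. Let $T=\{j:w_j\ge2\delta\}$, and let $q$ attain $V^*(w)$. Whenever $\by_{q,T}$ replaces $\bxh_q$ by $\by$, the quantity $\ip wa$ rises by at least $2\delta$, so $\ip wv$ does not fall. Hence $\max_{p\in K_T}\ip wp\ge V^*(w)$. After rescaling, the functional $\ip w\cdot$ has coefficients $w_jL_j\le4\delta$. So some selected $\by_{q',T}$ satisfies $\E\ip w{v(\bz,\by_{q',T})}\ge V^*(w)-\epsilon$.

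Let $\bu$ consist of conditionally independent copies of $\by'$ and of all selected variables. By the last paragraph and \eqref{eq:easy}, it is admissible. Each component is picked from at most $2k$ conditionally independent outputs of channels in $\cQ_R$, so it carries at most $2kR+\log(2k)\le4kR$ bits about $\bz$. Now apply \eqref{eq:sub}.

\emph{Lower bound.} By monotonicity we may assume $\delta\le1/2$, at the cost of changing $c_k$. If $\delta>0$, let $\theta^1,\ldots,\theta^N$ be a maximal $s$-separated set of nonnegative unit vectors in $\mathbb R^k$, where $s^2=4(k+1)\sqrt k\,\epsilon/\delta$. If $\delta=0$, take a single such vector. A maximal separated set is a covering, so in both cases $N=\Omega_k((1+\delta/\epsilon)^{(k-1)/2})$.

Put $w^i=\theta^i/\|\theta^i\|_1$ and $G^i_j=(j+\theta^i_j)/(k+1)$. The numbers $G^i_j$ lie in $[0,1]$ and are nondecreasing in $j$. Let $\mathbf h\in\{0,\ldots,k\}^N$ be set to zero with probability $1-\delta$, and otherwise be drawn so that its $i$th entry is less than $j$ with probability $G^i_j$. Thus
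\[
F^i_j:=\PP[\mathbf h(i)<j]=1-\delta+\delta G^i_j .
\]
Let $\bz=(\bz(1),\ldots,\bz(N))$ consist of independent uniform strings of $r=\lfloor R\rfloor$ bits, independent of $\mathbf h$. Let $\bx=(\bz,\mathbf h)$, so that (A2) holds. A reconstruction is a pair $(i,\sigma)\in[N]\times\{0,1\}^r$. Its distortion is $\mathbf h(i)$ if $\sigma=\bz(i)$, and $k$ otherwise.

Then $v(z,(i,\sigma))=F^i\,\ind{\sigma=z(i)}$. Sending $\bz(i)$ shows that $V^*(w^i)\ge\ip{w^i}{F^i}$, and $\ip{w^i}{F^i}\ge1/2\ge4\epsilon$. For $l\ne i$,
\[
\ip{w^i}{F^i-F^l}=\frac{\delta\,\|\theta^i-\theta^l\|_2^2}{2(k+1)\|\theta^i\|_1}\ge2\epsilon .
\]
Let $\bu$ be admissible, and let $(\mathbf i,\boldsymbol\sigma)$ be the output of its optimal decoder for $w^i$. Then
\[
2\epsilon\,\PP[\mathbf i\ne i]+4\epsilon\,\PP[\mathbf i=i,\ \boldsymbol\sigma\ne\bz(i)]\le\epsilon .
\]
Guess each bit of $\bz(i)$ from $\boldsymbol\sigma$ if $\mathbf i=i$, and by a fair coin otherwise. Each guess is wrong with probability at most $1/4$. By \eqref{eq:super} and Fano's inequality, $I(\bz;\bu)\ge Nr(1-h_b(1/4))$. Since $r\ge R/2$, the bound follows.
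\end{IEEEproof}

\subsection{Arbitrarily Many Levels}

We come to the main result. Define
\begin{align}
\tau(\delta)=\begin{cases}\delta(1-\delta),&0\le\delta\le1/2,\\1/4,&\delta\ge1/2.\end{cases}
\end{align}
This function is nondecreasing and $1$-Lipschitz.

\begin{theorem}(Sharp threshold)\label{thm:threshold}
Let $R\ge1$, $\delta\in[0,1]$ and $\epsilon\ge0$. Then
\[
\cP_\infty(R,\delta,\epsilon)<\infty\quad\Longleftrightarrow\quad\epsilon>\tau(\delta).
\]
If $\epsilon>\tau(\delta)$, then $\cP_\infty(R,\delta,\epsilon)\le CR$, where $C$ depends only on $\epsilon-\tau(\delta)$.
\end{theorem}

The threshold comes from the next lemma. It says that in any group of users, all but a bounded number can adopt another member's distortion law and lose little more than $\tau(\delta)$. The bound does not depend on $k$. Call $F\in[0,1]^k$ \emph{$\delta$-concentrated} if $F_j=\PP[\mathbf h<j]$ for some variable $\mathbf h\in\{0,\ldots,k\}$ that has an atom of mass at least $1-\delta$. Under (A2), every $v(z,\xh)$ is $\delta$-concentrated.

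\begin{lemma}(Exchange lemma)\label{lem:exchange}
Let $m\ge1$ be an integer and $N_m=2^m(m^2+1)^m$. Consider a finite family of pairs $(w^i,F^i)$, with $w^i\in\Delta$ and $F^i$ $\delta$-concentrated. Call $i$ exceptional if
\[
\ip{w^i}{F^i-F^l}>\tau(\delta)+3/m\quad\text{for all }l\ne i.
\]
Then at most $N_m$ indices are exceptional.
\end{lemma}
\begin{IEEEproof}
Given a pair $(w,F)$, set $F_0=0$ and $F_{k+1}=1$. For $s\in[m]$ define
\[
t(s)=\min\{j:F_j\ge s/m\},\qquad
\nu(s)=\sum_{j\in[k]:\,\lfloor mF_j\rfloor=s}w_j .
\]
Then $t(s)\le j$ if and only if $s\le\lfloor mF_j\rfloor$, and $\sum_s\nu(s)\le1$. Choose $c$ with $F_{c+1}-F_c\ge1-\delta$, and let $B=\{s\in[m]:F_c<s/m\le F_{c+1}\}$. The function $t$ is constant on $B$, and $|B|\ge m(1-\delta)-1$.

The \emph{type} of the pair consists of $B$ and the integers $\lfloor m^2\nu(s)\rfloor$, $s\in[m]$. There are at most $N_m$ types. It suffices to show that two pairs $(w,F)$ and $(w',F')$ of the same type cannot both be exceptional.

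Let $J=\{s:t(s)<t'(s)\}$ and $\alpha=|J|/m$. Both $t$ and $t'$ are constant on $B$, so $B$ lies in $J$ or in its complement $J^c$. Hence $\min\{\alpha,1-\alpha\}\le\delta+1/m$, and so
\begin{align}
\alpha(1-\alpha)\le\tau(\delta)+1/m.\label{eq:alpha}
\end{align}
For each $j$, the difference $\lfloor mF_j\rfloor-\lfloor mF'_j\rfloor$ is at most the number of $s$ with $t(s)\le j<t'(s)$, which is at most $|J|$. If the difference is positive, then $s=\lfloor mF_j\rfloor$ is one such index, so it lies in $J$. Summing against $w$, and then exchanging the roles of the two pairs, we get
\begin{align*}
\ip w{F-F'}&\le\alpha\,\nu(J)+1/m,\\
\ip{w'}{F'-F}&\le(1-\alpha)\,\nu'(J^c)+1/m.
\end{align*}
Equality of types gives $\nu(J)+\nu'(J^c)\le1+1/m$. Average the two inequalities with weights $1-\alpha$ and $\alpha$. The smaller left side is then at most $\alpha(1-\alpha)(1+1/m)+1/m$. By \eqref{eq:alpha} and $\alpha(1-\alpha)\le1/4$, this is at most $\tau(\delta)+3/m$.
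\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}, achievability]
Let $\epsilon>\tau(\delta)$. Choose $m$ with $6/m\le\epsilon-\tau(\delta)$, and put $M=mN_m$, $L=mM$ and
\[
R'=MR+M(L+1)\log(m+1).
\]
We show that $\cU(R,\epsilon)\le R'$ for every $k$ and every problem satisfying (A1) and (A2). This suffices because $R\ge1$. We first serve users drawn from a finitely supported distribution $\mu$ on $\Delta$.

\emph{Step 1: a random list.} Draw $\bw^0,\ldots,\bw^M$ i.i.d.\ from $\mu$, independently of $\bz$. Given these and $\bz$, draw $\bxh^0,\ldots,\bxh^M$ independently, with $\bxh^i$ produced by a fixed channel in $\cQ_R$ that attains $V^*(\bw^i)$. The pairs $(\bw^i,v(\bz,\bxh^i))$ are exchangeable. By Lemma~\ref{lem:exchange}, index $0$ is exceptional with probability at most $N_m/(M+1)\le1/m$. All values $\ip wv$ lie in $[0,1]$, so
\begin{align}
\E\max_{i\in[M]}\ip{\bw^0}{v(\bz,\bxh^i)}\ge\int V^*\mathrm d\mu-\tau(\delta)-\frac4m.\label{eq:loo}
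\end{align}
Fix values of $\bw^1,\ldots,\bw^M$ for which \eqref{eq:loo} holds conditionally. The variable $\bw^0$ still has law $\mu$ and is independent of $(\bz,\bxh^1,\ldots,\bxh^M)$.

\emph{Step 2: a bounded description of the list.} The maximizing index in \eqref{eq:loo} depends on both $\bz$ and $w$, so neither terminal knows it. We send enough information for the decoder to find an almost maximizing index. Let $\bar F_j=\frac1M\sum_{i\in[M]}\E v_j(\bz,\bxh^i)$. For $j\in[k]$, let $j^-$ be the smallest index with $\lfloor L\bar F_{j^-}\rfloor=\lfloor L\bar F_j\rfloor$. There are at most $L+1$ distinct indices $j^-$. Put
\[
\underline v^i_j=\frac{\lfloor m\,v_{j^-}(\bz,\bxh^i)\rfloor}m\le v_j(\bz,\bxh^i),\qquad i\in[M].
\]
The array $\underline v$ takes at most $(m+1)^{M(L+1)}$ values. By \eqref{eq:sub}, the variable $\bu=(\bxh^1,\ldots,\bxh^M,\underline v)$ has $I(\bz;\bu)\le R'$. Since $v_j\ge v_{j^-}$, every $j$ satisfies
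\[
\E\max_{i\in[M]}\bigl(v_j(\bz,\bxh^i)-\underline v^i_j\bigr)\le\frac1m+M(\bar F_j-\bar F_{j^-})\le\frac2m .
\]
The decoder for $w$ outputs an $\bxh^i$ that maximizes $\ip w{\underline v^i}$. Hence $V_{\bu}(w)\ge\E\max_{i\in[M]}\ip w{v(\bz,\bxh^i)}-2/m$. With \eqref{eq:loo}, this gives
\begin{align}
\int(V_{\bu}-V^*+\epsilon)\,\mathrm d\mu\ge0.\label{eq:bayes}
\end{align}

\emph{Step 3: removing $\mu$.} Let $W\subset\Delta$ be finite. The vectors $(V_\pi(w)-V^*(w)+\epsilon)_{w\in W}$ with $I_\pi\le R'$ form a compact convex set. If this set missed the nonnegative orthant, strict separation would give a distribution $\mu$ on $W$ that contradicts \eqref{eq:bayes}. So the compact sets
\[
\{\pi:I_\pi\le R',\ V_\pi(w)\ge V^*(w)-\epsilon\},\qquad w\in\Delta,
\]
have the finite intersection property. Any $\pi$ in their intersection is admissible, and Lemma~\ref{lem:single} applies.
\end{IEEEproof}

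\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}, converse]
By monotonicity, it suffices to treat $\delta\le1/2$ and $\epsilon=\delta(1-\delta)$. If $\delta=0$, Theorem~\ref{thm:direct} gives $\cP_k\ge kR$ for all $k$. Assume from now on that $\delta>0$.

Fix an integer $G\ge1$, and put $\xi_g=(\delta/4)^{G+1-g}$ for $0\le g\le G$. Take an integer $N\ge1/\xi_1$ and let $T=GN$. Split $[T]$ into consecutive blocks $B_1,\ldots,B_G$ of size $N$, and let $g(t)$ be the index of the block containing $t$. Let $\bz$ be uniform on $\{0,1\}^T$. Let $\mathbf h\in\{0,\ldots,G+1\}$ be independent of $\bz$, with
\[
\PP[\mathbf h=0]=1-\delta,\qquad\PP[\mathbf h\le g]=1-\delta+\xi_g\quad(g\in[G]).
\]
Then $\bx=(\bz,\mathbf h)$ satisfies (A2). Take $k=2T$, $d_j=j$, $\cXh=[T]\times\{0,1\}$, and
\[
d((z,h),(l,\sigma))=\begin{cases}
l-1,&\sigma=z(l),\ h\le g(l),\\
2T-l,&\sigma=z(l),\ h>g(l),\\
2T,&\sigma\ne z(l).
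\end{cases}
\]
A smaller $l$ thus improves the likely outcome and worsens the unlikely one. Consider the users $w^t=\delta e_t+(1-\delta)e_{2T+1-t}$, $t\in[T]$. We have $\ip{w^t}{v(z,(l,\sigma))}=c(t,l)\ind{\sigma=z(l)}$, where
\begin{align}
c(t,l)=1-\delta+\begin{cases}
\xi_{g(l)},&l<t,\\
\epsilon+\delta\xi_{g(t)},&l=t,\\
0,&l>t.
\end{cases}\label{eq:c}
\end{align}
Sending the single bit $\bz(t)$ shows that $V^*(w^t)\ge c(t,t)$. So every admissible $\bu$ satisfies
\begin{align}
V_{\bu}(w^t)\ge1-\delta+\delta\xi_g,\qquad t\in B_g.\label{eq:need}
\end{align}

Define the random set
\[
\mathbf S=\bigl\{l\in[T]:\max_\sigma\PP[\bz(l)=\sigma\mid\bu]>3/5\bigr\}.
\]
Since $\delta\le1/2$ and $\xi_g\le\delta/4$, all values in \eqref{eq:c} are at most $\frac{13}8(1-\delta)$. Given $\bu$, an output $(l,\sigma)$ with $l\notin\mathbf S$ therefore has expected value at most $1-\delta$. For $t\in B_g$, an output with $l\notin B_g$ has value at most $1-\delta+\xi_{g-1}$, and one with $l\in B_g\setminus\{t\}$ has value at most $1-\delta+\xi_g$. Consequently,
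\[
V_{\bu}(w^t)\le1-\delta+\xi_{g-1}+\xi_g\,\E|\mathbf S\cap B_g|+\PP[t\in\mathbf S].
\]
Average over $t\in B_g$ and compare with \eqref{eq:need}. Since $\xi_{g-1}=\delta\xi_g/4$ and $1/N\le\xi_g$, we obtain
\[
\tfrac34\delta\xi_g\le2\xi_g\,\E|\mathbf S\cap B_g| .
\]
Dividing by $\xi_g$ and summing over $g$ gives $\E|\mathbf S|\ge3\delta G/8$. By \eqref{eq:super},
\[
I(\bz;\bu)\ge\bigl(1-h_b(\tfrac35)\bigr)\E|\mathbf S|\ge\bigl(1-h_b(\tfrac35)\bigr)\frac{3\delta G}8 .
\]
As $G$ is arbitrary, $\cP_\infty(R,\delta,\epsilon)=\infty$.
\end{IEEEproof}

\begin{remark}(On the constants)
For a small gap $\eta=\epsilon-\tau(\delta)$, the proof gives $C=2^{O(\eta^{-1}\log(1/\eta))}$. We do not claim that this dependence is optimal. Likewise, the constants $c_k$ and $C_k$ in Theorem~\ref{thm:order} are not matched.
\end{remark}

\section{Examples}\label{sec:examples}

The examples in \cite{ssk} use a symmetric channel and an erasure channel. We now consider these two channels on larger alphabets, where their effects on the universal rate are very different.

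\begin{example}(Symmetric noise)\label{ex:sym}
Let $r\ge12$, and let $\bx$ be uniform on $\cX=\cZ=\{0,1\}^r$. With probability $1-\beta$ let $\bz=\bx$, and otherwise let $\bz$ be an independent uniform symbol. Put $N=3r$, so that $N(N+1)\le2^{r-1}$. To each $i\in[N]$ assign the bit position $b(i)=\lceil i/3\rceil$.

Choose disjoint sets $O_1,\ldots,O_N\subset\cX$ such that $O_i$ contains exactly $i$ points with each value of bit $b(i)$. For $\sigma\in\{0,1\}$ let
\[
A_{i,\sigma}=\{x:x(b(i))=\sigma\}\cup O_i ,
\]
which has $2^{r-1}+i$ points, and choose $B_{i,\sigma}\supset A_{i,\sigma}$ with $2^r-i^2$ points. The bound on $N(N+1)$ makes these choices possible. Let $\cXh=[N]\times\{0,1\}$. Let $d(x,(i,\sigma))$ be $0$ on $A_{i,\sigma}$, $1$ on $B_{i,\sigma}\setminus A_{i,\sigma}$, and $2$ elsewhere. Note that $d$ does not depend on $\beta$.
\end{example}

\begin{theorem}(One bit versus no compression)\label{thm:sym}
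In Example~\ref{ex:sym}, $D_f(R)=D_f(1)$ for all $f\in\cF$ and $R\ge1$. For every $R\ge1$, we have $\cU(R,0)\le1$ if $\beta=0$, whereas
\[
\cU(R,0)=H(\bz)=r\qquad\text{if }0<\beta<1 .
\]
\end{theorem}
\begin{IEEEproof}
Since $p(x|z)=(1-\beta)\ind{x=z}+\beta2^{-r}$,
\[
\ip w{v(z,(i,\sigma))}\le1-\frac{\beta w_1}2+\frac\beta{2^r}\,(w_1i-w_2i^2).
\]
Equality holds if $z\in A_{i,\sigma}$. When $w_1>0$ and $\beta<1$, it holds only in that case. Let $i$ maximize $w_1i-w_2i^2$. The one-bit map $z\mapsto(i,z(b(i)))$ is then optimal at every $z$, which proves the first claim. If $\beta=0$, the map with $i=1$ has zero distortion and serves all users.

Let $0<\beta<1$, and let $\bu$ be admissible with $\epsilon=0$. For $w_1/w_2=2i$, the unique maximizing index is $i$. The decoder for this $w$ must be pointwise optimal almost surely, so it provides a bit $\sigma_i(\bu)$ with $\bz\in A_{i,\sigma_i(\bu)}$. Thus $\sigma_i(\bu)=\bz(b(i))$ unless $\bz\in O_i$. Each bit position is assigned to three indices, and $\bz$ lies in at most one $O_i$. A majority vote therefore recovers every bit of $\bz$, and $I(\bz;\bu)=r$.
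\end{IEEEproof}

\paragraph*{Special case} For distortion values $0,1,2$, the functions $f(t)=(t/2)^p$ with $p>0$ give $w_1=2^{-p}$, and so produce every interior $w$. Theorem~\ref{thm:sym} therefore holds even if the encoder knows that \eqref{eq:fsep} is a power mean and lacks only the exponent.

\begin{example}(Erasures)\label{ex:erasure}
Let $\bx$ have any distribution on a finite alphabet, and let $d$ satisfy (A1). Let $\bz$ be either $\bx$ or an erasure symbol $\mathsf e$. The erasure probability is arbitrary and may depend on $\bx$.
\end{example}

\begin{theorem}(Bounded rate under erasures)\label{thm:erasure}
In Example~\ref{ex:erasure}, $\cU(R,0)\le kR+\log(k+1)$ for every $R\ge0$.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:direct} we may assume $p(\mathsf e)>0$. Let $A_j$ be the maximum of $\E[v_j(\bz,\bxh)\ind{\bz\ne\mathsf e}]$ over $\cQ_R$, and draw $k$ conditionally independent reconstructions attaining $A_1,\ldots,A_k$. Let $\bu=\mathsf e$ if $\bz=\mathsf e$, and let $\bu$ be the best of these reconstructions otherwise. By \eqref{eq:sub}, $I(\bz;\bu)\le kR+\log(k+1)$. The decoder outputs $\bu$ unless $\bu=\mathsf e$, in which case it makes its own optimal choice. Since $v=a$ on unerased symbols,
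\[
V_{\bu}(w)\ge\ip wA+p(\mathsf e)\max_{\xh}\ip w{v(\mathsf e,\xh)}\ge V^*(w).
\]
Hence $\bu$ is admissible with $\epsilon=0$.
\end{IEEEproof}

\end{document}
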